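# From Approximation to Learning: Sharp Sample Complexity of Measure-Valued Maps from Unpaired Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Operators between probability laws are trained on finitely many pairs of finite ensembles, and each ensemble is usually far too small to determine its law. This paper determines how many pairs, and how many samples per ensemble, are needed to learn a $W_2$-Lipschitz operator on an unknown $k$-dimensional family of input laws. For arbitrary laws on compact subsets of Hilbert spaces, input ensembles of size $\varepsilon^{-4}$ suffice for accuracy about $\varepsilon$, whatever the dimension of the state space. That dimension enters only through total sample counts. We give four sufficient conditions and prove that all four exponents are optimal in the worst case over state spaces of given entropy.

We then obtain the minimax rate, up to logarithms, for laws with densities bounded above and below. These include process laws whose density with respect to Wiener measure has bounded interaction order. Here input samples count quadratically: $n$ ensembles of size $N$ act like $nN^2$ observations, whereas for arbitrary laws they act like $nN$. An operator can therefore be learned from fewer input samples than are needed to estimate one input law. Finally, kernel regression is polynomially suboptimal in high dimension for every choice of distance between ensembles.

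## 1 Introduction

**Motivation and problem setup.** Wang et al. (2026) prove that networks built from finitely many law statistics approximate continuous operators
$$\mathcal G:\mathcal K\subset\mathcal P_2(\mathcal X)\longrightarrow\mathcal P_2(\mathcal Y)$$
uniformly on compact families, including families of process laws. They also train such operators on 1,000 pairs of ensembles with at most 200 paths each. Ensembles of this size are poor $W_2$ approximations of a path law, yet the trained models predict well and outperform kernel regression. Their theory gives an $N_{\rm in}^{-1/4}$ bound for querying a fixed network and leaves training rates open.

We study the training problem. A learner sees $n$ input ensembles of size $N_{\rm in}$, each with an independently sampled output ensemble of size $N_{\rm out}$. It must predict the output law for a new input ensemble. Which triples $(n,N_{\rm in},N_{\rm out})$ make this possible?

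**Related work and the theoretical gap.** Recent work on measure-to-measure learning develops architectures and approximation theory (Furuya et al., 2026; Vandergrift et al., 2026; Baptista et al., 2026). Minimax rates are known for conditional laws given an observed Euclidean covariate (Tang and Yang, 2025; Park et al., 2026), and for optimal transport regression (Ghodrati and Panaretos, 2022).

When covariate laws are seen through samples, Póczos et al. (2013) and Oliva et al. (2013) estimate each law separately and then smooth. Their bounds pay the nonparametric cost of that first step, and Póczos et al. leave lower bounds open. Analyses in kernel mean embeddings (Szabó et al., 2016) measure regularity in a metric in which each ensemble already determines its law at the parametric rate. Neither approach describes the Wasserstein problem when no single ensemble determines its law.

The closest precedents come from testing and clustering. Huang and Meyn (2012) and Gerber and Polyanskiy (2022) show that deciding between two unknown laws is governed by the product of the training and test sample sizes. Even et al. (2024) find the corresponding threshold for Gaussian clustering with many components. Our quadratic regime has the same origin. Our inputs, however, form a continuum without cluster labels, the sampling noise is sparse, and the geometry is that of $W_2$.

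**Our theory.** Suppose the input family has dimension $k$ down to scale $\varepsilon$, and the state spaces have dimensions $d_x,d_y$. Up to lower-order factors, the following conditions are necessary and sufficient for error $\varepsilon$.

| Class | Laws | Input ensemble | Input budget | Output budget |
|---|---|---|---|---|
| Arbitrary laws, worst-case state spaces | $n\ge\varepsilon^{-k}$ | $N_{\rm in}\ge\varepsilon^{-4}$ | $nN_{\rm in}\ge\varepsilon^{-k-(d_x\vee4)}$ | $nN_{\rm out}\ge\varepsilon^{-k-(d_y\vee4)}$ |
| Densities bounded above and below | $n\ge\varepsilon^{-k}$ | $N_{\rm in}\ge\varepsilon^{-2}$ | $nN_{\rm in}^2\ge\varepsilon^{-k-(d_x\vee4)}$ | $nN_{\rm out}\ge\varepsilon^{-k-(d_y\vee2)}$ |

Both learners group all ensembles jointly. They can succeed even when no comparison between two ensembles is reliable.

**Contributions.**

- For arbitrary laws, we find the optimal exponents in all four conditions (Theorem 2.1). In particular, the query exponent $1/4$ is optimal and can be attained by training.
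- For laws with densities on Euclidean or path spaces, we find the joint minimax rate in $(n,N_{\rm in},N_{\rm out})$ at every smoothness level (Theorem 2.2).
- We prove that the quadratic gain for densities fails for arbitrary laws, using a family whose low-order collision statistics reveal nothing about its clusters.
- We prove a polynomial separation between optimal learning and local averaging (Theorem 3.1).

## 2 Sample Complexity Theory for Operators between Probability Laws

We state the results and outline the arguments here. Appendix B contains the proofs.

### 2.1 Problem setup and assumptions

Let $\mathcal X,\mathcal Y$ be separable Hilbert spaces. Write $\operatorname{Cov}(S,r)$ for the least number of closed balls of radius $r$ covering $S$. Fix $k\ge2$ and classes $\mathcal D_x\subset\mathcal P_2(\mathcal X)$, $\mathcal D_y\subset\mathcal P_2(\mathcal Y)$. An *instance at scale* $\varepsilon\ge0$ consists of a Borel family $\mathcal K\subset\mathcal D_x$, a probability measure $\Pi$ on $\mathcal K$, and a map $\mathcal G:\mathcal K\to\mathcal D_y$, subject to the following assumptions.

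- **(A1)** In the metric $W_2$, $\operatorname{Cov}(\mathcal K,r)\le r^{-k}$ for all positive $r\in[\varepsilon,1]$.
- **(A2)** $\mathcal G$ is $1$-Lipschitz for $W_2$.
- **(A3)** The laws $\mu_0,\dots,\mu_n$ are i.i.d. from $\Pi$. We observe $N_{\rm in}$ samples from each $\mu_i$, and $N_{\rm out}$ samples from $\mathcal G(\mu_i)$ for $i\ge1$. All samples are independent given the laws.

The learner knows $k,\varepsilon,\mathcal D_x,\mathcal D_y$, but not $\mathcal K,\Pi,\mathcal G$. It may be randomized, and it returns a law $\widehat\nu$. The minimax risk is
$$\mathfrak R_\varepsilon=\inf_{\widehat\nu}\ \sup_{(\mathcal K,\Pi,\mathcal G)}\ \big(\mathbb E\,W_2^2(\widehat\nu,\mathcal G(\mu_0))\big)^{1/2}.$$
It is nondecreasing in $\varepsilon$. Assumption (A1) is a quantitative form of compactness and places no restriction below scale $\varepsilon$.

### 2.2 Sample complexity for arbitrary laws

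Let $\mathsf X,\mathsf Y$ be compact subsets of the unit balls of $\mathcal X,\mathcal Y$. Take $\mathcal D_x=\mathcal P(\mathsf X)$ and $\mathcal D_y=\mathcal P(\mathsf Y)$, and define
$$M_\varepsilon(\mathsf X)=\sup_{\varepsilon\le r\le1}(r/\varepsilon)^4\operatorname{Cov}(\mathsf X,r).$$
This many samples estimate one law on $\mathsf X$ to accuracy about $\varepsilon$. If $\operatorname{Cov}(\mathsf X,r)\lesssim r^{-d}$, then $M_\varepsilon(\mathsf X)\lesssim\varepsilon^{-(d\vee4)}$.

**Theorem 2.1 (Arbitrary laws).**

*(i) Let $0<\varepsilon\le1/2$, and suppose that*
$$n\ge\varepsilon^{-k},\quad N_{\rm in}\ge\varepsilon^{-4},\quad nN_{\rm in}\ge\varepsilon^{-k}M_\varepsilon(\mathsf X),\quad nN_{\rm out}\ge\varepsilon^{-k}M_\varepsilon(\mathsf Y).$$
*Then $\mathfrak R_\varepsilon\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, where $C$ depends only on $k$.*

*(ii) Let $\mathcal X,\mathcal Y$ be infinite-dimensional. Fix $d_x,d_y>0$ and $a,b,b'\ge0$, and let $n=\lceil\varepsilon^{-a}\rceil$, $N_{\rm in}=\lceil\varepsilon^{-b}\rceil$, $N_{\rm out}=\lceil\varepsilon^{-b'}\rceil$. Suppose that one of*
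$$a\ge k,\quad b\ge4,\quad a+b\ge k+(d_x\vee4),\quad a+b'\ge k+(d_y\vee4)\tag{1}$$
*fails. Then there is $\theta>0$ such that, for every small $\varepsilon$, one has $\mathfrak R_\varepsilon\ge\varepsilon^{1-\theta}$ for some finite sets with $\operatorname{Cov}(\mathsf X,r)\le2r^{-d_x}$ and $\operatorname{Cov}(\mathsf Y,r)\le2r^{-d_y}$ for all $r\le1$.*

Applying (i) at scale $2\varepsilon$ shows that (1) is exactly the region where risk $\varepsilon^{1-o(1)}$ is attainable on all such state spaces. Part (i) also covers infinite-dimensional path sets such as Hölder balls. Their entropy increases the required number of laws, but not the required ensemble size.

**Construction and proof outline.** Every partition of the ensembles into about $\varepsilon^{-k}$ blocks proposes a law for each ensemble, namely the pooled sample of its block. The logarithm of the number of proposals is $O(\log(1/\varepsilon))$ per ensemble. A tournament on held-out samples can therefore select a good proposal with small ensembles. We then pool the outputs in the query's block.

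The main lower bound concerns $nN_{\rm in}$. Laws in one cluster share their support, so their samples collide unusually often. We add to each law a small sparse perturbation that cancels this signal up to any prescribed order of collisions.

### 2.3 Minimax rates for densities on Euclidean and path spaces

Let $\lambda$ be the law of $\sum_j\sigma_j\xi_je_j$, where $(e_j)$ is orthonormal and the $\sigma_j\ge0$ are nonincreasing with $\sigma_j=O(1/j)$. The $\xi_j$ are i.i.d., either uniform on $[0,1]$ or standard Gaussian. Examples are the uniform law on a cube, finite-dimensional Gaussian laws, and Wiener measure on $L^2[0,1]$.

Let $\mathcal L$ be the self-adjoint operator of the Dirichlet form $\int\|\nabla u\|^2d\lambda$, and put $\|u\|_{H^\alpha}=\|(1+\mathcal L)^{\alpha/2}u\|_{L^2(\lambda)}$. For $d\ge1$ with $\sigma_d>0$, let $\mathcal H_d$ be the closed span of the functions that depend on at most $d$ coordinates. For $\beta\ge0$ and $B>1$, define
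$$\mathcal D(\lambda,d,\beta,B)=\Big\{f\lambda:\ f\in\mathcal H_d,\ \int f\,d\lambda=1,\ B^{-1}\le f\le B,\ \|f\|_{H^\beta}\le B\Big\}.$$
On $[0,1]^d$ with $\beta=0$, this class contains all densities between $B^{-1}$ and $B$. On Wiener space, a density may involve infinitely many Karhunen–Loève coordinates, interacting at most $d$ at a time.

**Theorem 2.2 (Laws with densities).** *Let $\mathcal D_x=\mathcal D(\lambda_x,d_x,\beta_x,B)$ and $\mathcal D_y=\mathcal D(\lambda_y,d_y,\beta_y,B)$. Put*
$$D_x=4+\frac{(d_x-4)_+}{1+\beta_x},\qquad D_y=2+\frac{(d_y-2)_+}{1+\beta_y},$$
$$\varepsilon_*=\max\Big\{n^{-1/k},\ N_{\rm in}^{-1/2},\ (nN_{\rm in}^2)^{-1/(k+D_x)},\ (nN_{\rm out})^{-1/(k+D_y)}\Big\}.$$
*There are $c,C>0$, depending only on $k$ and the two classes, such that for all sample sizes*
$$c\,\varepsilon_*\le\mathfrak R_0\le\mathfrak R_{\varepsilon_*}\le C\varepsilon_*\log^C(e/\varepsilon_*).$$

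**Proof outline and interpretation.** On these classes, $W_2$ is equivalent to a Hilbert norm. We group the ensembles by a cross-fitted $K$-means criterion. Its error depends on the Hilbert–Schmidt norm of the noise covariance, whereas estimating a law depends on the trace. Clipping and a variance penalty control rare collisions uniformly over all partitions.

For example, take $\beta_x=0$ and $d_x>2k$, with enough output samples. Then $n=\varepsilon^{-k}$ and $N_{\rm in}=\varepsilon^{-d_x/2}$ suffice. The whole training set has fewer input samples than the order $\varepsilon^{-d_x}$ needed to estimate a single input law.

On Wiener space the lower bound holds for every $d_x$. Thus no polynomial rate survives if the restriction on interaction order is simply removed.

## 3 Comparison with Kernel Regression

A *local averaging rule* ranks the training ensembles by a fixed measurable dissimilarity between each input ensemble and the query ensemble. Ties are broken at random. It predicts $\sum_iw_i\mathcal G(\mu_i)$, where the probability vector $w$ is nonincreasing in rank and may otherwise depend on all the data. We grant the rule the exact output laws. This covers nearest neighbors, and Nadaraya–Watson mixtures with a decreasing kernel and any data-driven bandwidth.

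**Theorem 3.1 (Local averaging is suboptimal).** *In the setting of Theorem 2.2 with $\beta_x=0$, every local averaging rule has risk at least*
$$c\,N_{\rm in}^{-2/d_x}/\log^2(2n)$$
*on some instance at scale $0$ with two input laws.*

If $d_x>4$ and $n$ is a sufficiently large power of $N_{\rm in}$, the minimax rate is $N_{\rm in}^{-1/2}$ up to logarithms. No choice of distance between ensembles closes this polynomial gap.

## 4 Conclusion

Distributional operators can be learned from ensembles that do not determine their laws. The dimension of the state space is paid for once per group of similar laws. For arbitrary laws, this cost is met by the total sample size. With two-sided density bounds, the input ensemble size counts twice.

Our learners search over all partitions, so the results concern information and not running time. Theorem 2.1(ii) is a worst-case statement over state spaces, and it uses the freedom that (A1) leaves below scale $\varepsilon$. We have not determined the exact input budget for arbitrary laws on a fixed cube, or when (A1) holds at all scales.

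## References

- Ambrosio, L., Gigli, N., Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Baptista, R., Calvello, E., Chen, B., Stuart, A., Vaes, U. (2026). Measure neural mappings. arXiv:2610.17384.
- Birgé, L. (2006). Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Furuya, T., Nelsen, N. H., Cole, F. (2026). Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483.
- Gerber, P. R., Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- Ghodrati, L., Panaretos, V. M. (2022). Minimax rate for optimal transport regression between distributions. arXiv:2206.01447.
- Huang, D., Meyn, S. (2012). Classification with high-dimensional sparse samples. arXiv:1202.1574.
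- Loeper, G. (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.* 86.
- Niles-Weed, J., Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
- Oliva, J., Póczos, B., Schneider, J. (2013). Distribution to distribution regression. *ICML*.
- Park, S., Moon, K.-S., Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM COCV* 24.
- Póczos, B., Rinaldo, A., Singh, A., Wasserman, L. (2013). Distribution-free distribution regression. arXiv:1302.0082.
- Szabó, Z., Sriperumbudur, B., Póczos, B., Gretton, A. (2016). Learning theory for distribution regression. *JMLR* 17.
- Tang, R., Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.
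- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.
- Vandergrift, M., White, M., Polyanskiy, Y., Rigollet, P., Atanackovic, L. (2026). Measure-to-measure regression with transformers. arXiv:2605.28075.
- Wang, Y., Wang, Z., Lu, W., Shen, C., Liu, J., Xiao, Z., Luo, L., Wang, Q. (2026). From distributions to stochastic processes: neural approximation of measure-valued maps. arXiv:2609.33649.
- Weed, J., Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.
- Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

## A Table of Notations

| Notation | Meaning |
|---|---|
| $\lesssim$, $\asymp$ | Comparison up to constants independent of scales and sample sizes |
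| $\lessapprox$ | Comparison that also allows a power of $\log(1/\varepsilon)$ |
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | For functions, the norm and inner product of $L^2(\lambda)$ |
| $P$, $I(i)$ | A partition of the ensembles, and its block containing $i$ |
| $\bar f_I$ | Average of $f_i$ over $i\in I$ |
| $\mathrm{TV}$, $\mathrm{KL}$, $\mathrm{Ham}$ | Total variation, relative entropy, Hamming distance |

## B Definitions and Theory Details

We repeatedly use the fact that $W_2^2$ is convex under mixtures.

### B.1 Reduction to grouping

Assume $\varepsilon\le1/2$ and $n\ge\varepsilon^{-k}$. Put
$$K=\lfloor\varepsilon^{-k}/2\rfloor,\qquad s=\lfloor n/K\rfloor\ge2,\qquad \ell=Ks,$$
so that $s\asymp n\varepsilon^k$. Keep $\ell-1$ training pairs, insert the query at a uniformly random position, and renumber the input laws as $\mu_1,\dots,\mu_\ell$. A *grouping* is a partition $P$ of these indices into $K$ blocks of size $s$. There are at most $K^\ell$ groupings. Define the spread
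$$S(P)=\frac1{\ell s}\sum_{I\in P}\sum_{i,j\in I}W_2^2(\mu_i,\mu_j).$$

**Lemma B.1 (An oracle grouping).** *Some grouping $P^*$, depending only on the laws, has $S(P^*)\lesssim\varepsilon^2\log(1/\varepsilon)$.*

*Proof.* Choose $J$ with $\varepsilon\le2^{-J}<2\varepsilon$. For $0\le j\le J$, partition $\mathcal K$ into at most $2^{jk}$ cells of diameter at most $2^{1-j}$. For $j=J,J-1,\dots,0$, form as many blocks as possible from the unused laws within each cell.

Fewer than $s2^{jk}$ laws remain after level $j$. None remains after level $0$, since $s$ divides $\ell$. Hence
$$S(P^*)\le4^{1-J}+K^{-1}\sum_{j<J}2^{(j+1)k}4^{1-j}\lesssim\varepsilon^2\log(1/\varepsilon),$$
where we used $k\ge2$. ∎

**Lemma B.2 (From groupings to predictions).** *Let $\widehat P$ be computed from the input ensembles, without using the query's position. Let $\bar\nu$ be the average output law of the other $s-1$ members of the query's block. Then the mean squared $W_2$ distance from $\bar\nu$ to the target is at most $2\,\mathbb ES(\widehat P)$.*

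*Proof.* If the query has position $i$, convexity and (A2) bound the squared distance by $(s-1)^{-1}\sum_{j\in I(i)}W_2^2(\mu_i,\mu_j)$. The laws and their ensembles are i.i.d., so the position is independent of the renumbered list. Average over $i$. ∎

Conditionally on the laws, the inputs and the position, the $(s-1)N_{\rm out}$ output samples of that block are independent, and their average law is $\bar\nu$. It remains to find $\widehat P$ and to estimate $\bar\nu$.

### B.2 Proof of Theorem 2.1(i)

**Lemma B.3 (Pooled samples).** *Let $\widehat\mu$ be the empirical measure of $T\gtrsim M_\varepsilon(\mathsf X)$ independent points of $\mathsf X$ with average law $\bar\mu$. Then $\mathbb EW_2^2(\widehat\mu,\bar\mu)\lesssim\varepsilon^2\log(1/\varepsilon)$.*

*Proof.* Take minimal covers at radii $2^{-j}$, $0\le j\le J$. Attach each point to a nearest center at level $J$, and each center to a nearest center at the preceding level. This gives nested partitions $\mathcal Q_j$ with at most $\operatorname{Cov}(\mathsf X,2^{-j})$ cells, of diameter $\lesssim2^{-j}$.

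Matching mass first in the finest cells and then in their ancestors gives the bound of Weed and Bach (2019, Proposition 1):
$$W_2^2(\widehat\mu,\bar\mu)\lesssim4^{-J}+\sum_{j\le J}4^{-j}\sum_{Q\in\mathcal Q_j}|\widehat\mu(Q)-\bar\mu(Q)|.$$
Since $\operatorname{Var}\widehat\mu(Q)\le\bar\mu(Q)/T$, the $j$th term has mean at most $4^{-j}\sqrt{|\mathcal Q_j|/T}\lesssim\varepsilon^2$. ∎

The next lemma applies the tournament of Birgé (2006) to tuples of laws, with the metric $\mathsf d^2(q,q')=\ell^{-1}\sum_iW_2^2(q_i,q_i')$.

**Lemma B.4 (Joint selection).** *Let $\mu=(\mu_i)_{i\le\ell}$ be laws on a finite subset of the unit ball, and let $\mathcal C$ be a finite list of $\ell$-tuples of laws on that set. From $N$ samples of each $\mu_i$, one can select $\widehat q\in\mathcal C$ with*
$$\mathbb E\,\mathsf d^2(\widehat q,\mu)\lesssim\min_{q\in\mathcal C}\mathsf d^2(q,\mu)+\sqrt{\log(2|\mathcal C|)/(\ell N)}.$$

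*Proof.* Take two candidates at distance $D>0$. The closed balls of radius $D/3$ around them are compact and convex, and lie at distance at least $D/3$. Since $W_2^2\le4\,\mathrm{TV}$, their distance in average total variation is at least $D^2/36$.

By the minimax theorem, there are $[0,1]$-valued functions $\psi_i$ such that $\ell^{-1}\sum_i\int\psi_i\,d\nu_i$ separates the balls with gap $D^2/36$. Declare a winner by comparing the empirical value of this statistic with the middle of the gap.

Let $Z$ be the largest sampling error among these statistics. Hoeffding's inequality gives $\mathbb EZ\lesssim\sqrt{\log(2|\mathcal C|)/(\ell N)}$. A best candidate $q^*$ defeats every candidate whose distance from it exceeds
$$D_0=\max\{3\,\mathsf d(q^*,\mu),\sqrt{72Z}\}.$$

Choose $\widehat q$ to minimize the largest distance to a candidate that defeats it, taken as zero if there is none. This criterion is at most $D_0$ for $q^*$, hence also for $\widehat q$. If $\widehat q\ne q^*$, one of the two defeats the other, so $\mathsf d(\widehat q,q^*)\le D_0$. ∎

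*Proof of Theorem 2.1(i).* Round all input samples to a finite $\varepsilon$-net in $\mathsf X$. This moves each law by at most $\varepsilon$. Split each ensemble into halves. For a grouping $P$, let $q^P_i$ be the pooled empirical measure of the first halves in $I(i)$.

Since $sN_{\rm in}\gtrsim M_\varepsilon(\mathsf X)$, Lemmas B.1 and B.3 give $\mathbb E\,\mathsf d^2(q^{P^*},\mu)\lesssim\varepsilon^2\log(1/\varepsilon)$. Apply Lemma B.4 to the second halves, conditionally on the first. Its remainder is $O(\sqrt{\log K/N_{\rm in}})$, so the selected grouping satisfies the same bound.

The tuple $q^{\widehat P}$ is constant on blocks, so $S(\widehat P)\lesssim\mathsf d^2(q^{\widehat P},\mu)+\varepsilon^2$. Return the pooled output sample of the query's block. Lemma B.2 and Lemma B.3 on $\mathsf Y$ finish the proof. ∎

### B.3 Wasserstein geometry of the density classes

Fix $\mathcal D=\mathcal D(\lambda,d,\beta,B)$, and identify laws with their densities. For $f,f'\in\mathcal D$,
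$$W_2(f,f')\asymp\|f-f'\|_{H^{-1}}.\tag{2}$$

For finitely many coordinates, the upper bound follows from $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ (Peyre, 2018), the lower density bound, and the Poincaré inequality for $\lambda$.

For the lower bound we follow Loeper (2006). Since $\lambda$ is log-concave, $\int f^p\,d\lambda$ is geodesically convex for $p>1$ (Ambrosio et al., 2008, Theorem 9.4.12). Letting $p\to\infty$ shows that the geodesic from $f$ to $f'$ has density at most $B$. Differentiating along it gives $\langle u,f-f'\rangle\le\sqrt B\,\|\nabla u\|\,W_2(f,f')$.

The constants do not depend on the number of coordinates. Passing to the limit along finite-dimensional marginals proves (2).

**Lemma B.5 (A finite Markov representation).** *For $\varepsilon\le1/2$, there are a finite partition with conditional expectation $E$, a space $V\supset E\mathcal D$ of step functions, and a self-adjoint positive semidefinite Markov operator $A$ on step functions with $AV\subset V$. With $|g|^2=\langle Eg,AEg\rangle$, they satisfy*
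$$|f-f'|+\varepsilon\asymp W_2(f,f')+\varepsilon\qquad(f,f'\in\mathcal D),\tag{3}$$
$$\operatorname{tr}\big((A|_V)^j\big)\lessapprox\varepsilon^{-(d-2j)_+/(1+\beta)}\qquad(j=1,2).\tag{4}$$

*Proof.* Choose a dyadic $r$ with $r\le\varepsilon^{1/(1+\beta)}<2r$. For $\sigma_j>r$, let $T_j$ be the least power of two above $C\sigma_j\sqrt{\log(1/\varepsilon)}$.

For dyadic $\rho\in[r,1]$, leave coordinate $j$ unpartitioned if $\sigma_j\le\rho$. Otherwise, divide $[-T_j,T_j]$ into intervals of length $\rho$ and add the two remaining half-lines. Let $E_{j,\rho}$ be the conditional expectation in coordinate $j$, and let $E_\rho=\prod_jE_{j,\rho}$. Set
$$E=E_r,\qquad V_\rho=E_\rho\mathcal H_d,\qquad V=V_r,\qquad A=E(1+\mathcal L)^{-1}E.$$
Both $E_\rho$ and the Markov operator $(1+\mathcal L)^{-1}$ preserve functions of any given set of coordinates. Hence $AV\subset V$ and $V_\rho\subset V$. Also $|g|=\|Eg\|_{H^{-1}}$.

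*Approximation.* A log-concave law on an interval of length $\rho$ satisfies $\operatorname{Var}u\le\rho^2\,\mathbb E|u'|^2$. The full law of coordinate $j$ satisfies the same inequality with $\sigma_j$ in place of $\rho$. By tensorization, each cell of the finest partition without a half-line factor has Poincaré constant at most $r^2$. The other cells have total mass at most $\varepsilon^2$ if $C$ is large. Since $\langle g-Eg,u\rangle=\langle g,u-Eu\rangle$, duality gives
$$\|g-Eg\|_{H^{-1}}\le r\|g\|+\varepsilon\|g\|_\infty.$$
The spectral theorem gives $r\|g\|\le\frac12\|g\|_{H^{-1}}+Cr^{1+\beta}\|g\|_{H^\beta}$. Taking $g=f-f'$ and using (2) proves (3).

*Eigenvalues.* The one-dimensional inequalities give $\|(E_{j,r}-E_{j,\rho})u\|\le\rho\|\partial_ju\|$. Indeed, when $\sigma_j>\rho$, the two projections agree on the half-lines. All these projections commute, so $E_r-E_\rho\preceq\sum_j(E_{j,r}-E_{j,\rho})$. Therefore $\|(E_r-E_\rho)u\|\le\rho\|\nabla u\|$.

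If $v\in V$ is orthogonal to $V_\rho$, then $E_\rho v=0$, and duality gives $\langle v,Av\rangle\le\rho^2\|v\|^2$. Thus at most $\dim V_\rho$ eigenvalues of $A|_V$ exceed $\rho^2$.

The space $V_\rho$ is spanned by products of at most $d$ interval indicators. Since $\sigma_j=O(1/j)$, there are $\lessapprox1/\rho$ such indicators in total. Hence $\dim V_\rho\lessapprox\rho^{-d}$, and summing over dyadic $\rho$ proves (4). ∎

### B.4 The upper bound in Theorem 2.2

**Proposition B.6 (Grouping at the Hilbert–Schmidt scale).** *Let $V,A$ be as above, and put $H^2=\operatorname{tr}((A|_V)^2)$. Suppose that $f_1,\dots,f_\ell\in V$ are densities bounded by $B$, and that we have $2N$ samples from each. Define*
$$\Delta(P)=\ell^{-1}\sum_i|f_i-\bar f_{I(i)}|^2.$$
*There is a data-dependent grouping with*
$$\mathbb E\Delta(\widehat P)\lesssim\min_P\Delta(P)+\Big(1+\frac H{\sqrt s}\Big)\frac{\log K}N.$$

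*Proof.* Write $\mu_i=f_i\lambda$, and let $\widehat\mu_i,\widehat\mu_i'$ be the empirical measures of the two halves. Define $z_i\in V$ by $\langle z_i,v\rangle=\int v\,d\widehat\mu_i$ for $v\in V$. It has mean $f_i$ and covariance operator at most $B/N$.

Put $U=2B+H/\sqrt s$. Let $\psi_I$ be $A\bar z_I$ clipped pointwise to $[-U,U]$. Choose $\widehat P$ to minimize the observable criterion
$$\mathcal J(P)=\frac1\ell\sum_{I\in P}\sum_{i\in I}\left[-\int\Big(\psi_I+\frac2UA\psi_I\Big)d\widehat\mu_i'+\frac{\|\psi_I\|^2}U+B\|A\bar z_I-\psi_I\|_{L^1}\right].$$

*Decomposition.* Set $u_i=\psi_{I(i)}-Af_i$, and define
$$Q(P)=\frac1\ell\sum_i\|u_i\|^2,$$
$$\Gamma(P)=\frac1\ell\sum_i\Big[\langle A\bar z_{I(i)}-\psi_{I(i)},f_i\rangle+B\|A\bar z_{I(i)}-\psi_{I(i)}\|_{L^1}\Big]\ge0,$$
$$M_1(P)=\frac1\ell\sum_i\int A(\bar f_{I(i)}-f_i)\,d(\widehat\mu_i-\mu_i),$$
$$M_2(P)=\frac1\ell\sum_i\int\Big(u_i+\frac2UAu_i\Big)d(\widehat\mu_i'-\mu_i).$$
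We have $\sum_{i\in I}\langle A\bar z_I,f_i\rangle=\sum_{i\in I}\int A\bar f_I\,d\widehat\mu_i$. Also $\ell^{-1}\sum_i|\bar f_{I(i)}|^2=\ell^{-1}\sum_i|f_i|^2-\Delta(P)$. These identities give
$$\mathcal J=\mathcal J_0+\Delta+Q/U+\Gamma-M_1-M_2,\tag{5}$$
where $\mathcal J_0$ is random but does not depend on $P$.

*Uniform control of the noise.* If $t\|g\|_\infty\le1$, then $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2\mathbb Eg^2}$. The operator $A$ contracts $L^\infty$ and satisfies $A^2\preceq A$. Thus the $i$th integrand in $M_1$ is bounded by $B$ and has second moment at most $B|f_i-\bar f_{I(i)}|^2$. With $t=1/(2B)$,
$$\mathbb E\exp\big(t\ell N(\pm M_1-\Delta/2)\big)\le1.$$
Given the first halves, the $i$th integrand in $M_2$ is bounded by $3U$ and has second moment at most $4B\|u_i\|^2$. With $t=1/(8BU)$,
$$\mathbb E\exp\big(t\ell N(\pm M_2-Q/(2U))\big)\le1.$$
There are at most $K^\ell$ groupings. Consequently,
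$$\zeta=\max_P\big(|M_1|-\Delta/2\big)+\max_P\big(|M_2|-Q/(2U)\big)$$
satisfies $\mathbb E\zeta\lesssim U\log K/N$.

*Comparison.* For any fixed grouping $P$, minimality and (5) give
$$\tfrac12\Delta(\widehat P)\le\tfrac32\Delta(P)+\tfrac3{2U}Q(P)+\Gamma(P)+2\zeta.$$
For its blocks, $\mathbb E\|A(\bar z_I-\bar f_I)\|^2\le v:=BH^2/(sN)$. Since $0\le Af_i\le B$, clipping can only reduce the distance to $Af_i$. Hence $\mathbb EQ(P)\le v+\Delta(P)$.

Wherever clipping is active, $|A\bar z_I-A\bar f_I|\ge U/2$. Therefore $|A\bar z_I-\psi_I|\le2(A\bar z_I-A\bar f_I)^2/U$ pointwise, and $\mathbb E\Gamma(P)\le4Bv/U$. Finally, $v/U\le BU/N$. ∎

*Proof of the upper bound.* The class $\mathcal D_y$ is bounded in $W_2$, so assume $\varepsilon=\varepsilon_*\le1/2$. Record only the cell of each input sample, and apply Proposition B.6 to the densities $Ef_i$.

By (3), $\Delta(P)+\varepsilon^2\asymp S(P)+\varepsilon^2$. By (4), $H^2\lessapprox\varepsilon^{4-D_x}$. The definition of $\varepsilon_*$ gives $N_{\rm in}\ge\varepsilon^{-2}$ and $sN_{\rm in}^2\gtrsim\varepsilon^{-D_x}$. Together with Lemma B.1, these bounds yield $\mathbb ES(\widehat P)\lessapprox\varepsilon^2$.

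Now apply Lemma B.5 to $\mathcal D_y$. The density $\bar f$ of $\bar\nu$ belongs to this convex class. Form the estimator $z\in V$ as above from the pooled outputs. By (4),
$$\mathbb E|z-\bar f|^2\le\frac{B\operatorname{tr}(A|_V)}{(s-1)N_{\rm out}}\lessapprox\frac{\varepsilon^{2-D_y}}{sN_{\rm out}}\lesssim\varepsilon^2.$$
Return an element of $\mathcal D_y$ that minimizes the distance $|\cdot|$ to $z$, within tolerance $\varepsilon$. The triangle inequality, (3) and Lemma B.2 finish the proof. ∎

### B.5 Three elementary obstructions

We use Assouad's lemma, the Varshamov–Gilbert bound, and the fact that the two errors of a test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2).

For small $h>0$, a *cube of exponent $D$* is a family $(\mu_\omega)_{\omega\in\{\pm1\}^m}$ with
$$W_2^2(\mu_\omega,\mu_{\omega'})\asymp h^2\,\mathrm{Ham}(\omega,\omega')/m$$
and with $\mathrm{KL}\lesssim h^D$ between neighbors. In the constructions below, a constant $c$ makes the diameter as small a multiple of $h$ as we wish.

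*Arbitrary laws.* On $2m$ points at mutual distance $\rho$, assign masses $(1\pm\eta\omega_l)/(2m)$ to the $l$th pair. Here $W_2^2=\rho^2\mathrm{TV}$, and neighbors have $\mathrm{KL}\lesssim\eta^2/m$.

- The *large cube* has $(\rho,m,\eta)=(h,\lfloor h^{-d}\rfloor,c)$ and exponent $d$.
- The *small cube* has $(\rho,m,\eta)=(1,1,ch^2)$ and exponent $4$.

Both state spaces have covering numbers at most $2r^{-d}$.

*Densities.* We use bumps, as in Niles-Weed and Berthet (2022). Let $\pi$ be the density of $\xi=(\xi_1,\dots,\xi_d)$, and fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with integral zero. For an integer $q\ge1$ and $m=q^d$, put
$$g_w=\sum_{l\in\{0,\dots,q-1\}^d}w_l\,\varphi(q\xi-l)/\pi(\xi).$$
The summands have disjoint supports and mean zero. Moreover,
$$\|g_w\|\asymp m^{-1/2}|w|_2,\qquad\|g_w\|_{H^\alpha}\lesssim q^\alpha\|g_w\|\quad(\alpha\ge0),\qquad\|g_w\|_{H^{-1}}\asymp q^{-1}\|g_w\|.\tag{6}$$
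The middle estimate follows by differentiation for even integers $\alpha$, and then by interpolation. In the last estimate, the upper bound is the Poincaré inequality on subcubes. The lower bound follows from $\|g\|^2\le\|g\|_{H^1}\|g\|_{H^{-1}}$.

Take $\eta=cqh$ with $q\le h^{-1/(1+\beta)}$. By (2) and (6), the densities $1+g_{\eta\omega}$ belong to $\mathcal D$ and form a cube. Neighbors have $\mathrm{KL}\lesssim h^2q^{2-d}$.

- The *large cube* has $q=\lfloor h^{-1/(1+\beta)}\rfloor$ and exponent $2+(d-2)/(1+\beta)$.
- The *small cube* has $q=1$ and exponent $2$.

**Lemma B.7.** *In either setting, let $D_0$ be the exponent of the small input cube, and let $D_1$ be the larger exponent of the two output cubes. For small $h$, and on the state spaces just described, $\mathfrak R_0\gtrsim h$ whenever*
$$n\le h^{-k},\qquad\text{or}\qquad N_{\rm in}\le h^{-D_0},\qquad\text{or}\qquad nN_{\rm out}\le h^{-k-D_1}.$$

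*Proof.* Put $K=\lfloor h^{-k}/2\rfloor$. By Varshamov–Gilbert, the large input cube contains $K$ laws at mutual distances $\asymp h$. Let $\Pi$ be uniform on them. Any family with at most $h^{-k}$ elements and diameter at most $h$ satisfies (A1) at all scales. If the output cube has a small enough constant, every map into it satisfies (A2).

In the first case, assign independently to each input one of two outputs at distance $\asymp h$. The query law is absent from the training set with probability $(1-1/K)^n\gtrsim1$, and its output is then undetermined.

In the third case, assign independent uniform vertices of the output cube, and reveal all input laws. Flipping one coordinate of one vertex changes the law of the data by $\mathrm{KL}\lesssim(n/K)N_{\rm out}h^{D_1}\lesssim1$. Apply Assouad's lemma after projecting the prediction to a nearest vertex.

In the second case, use the two laws of the small input cube with outputs at distance $\asymp h$. Even when the instance is known, the two laws of the query ensemble have bounded relative entropy. ∎

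### B.6 Moment matching and proof of Theorem 2.1(ii)

Moment matching for Poisson mixtures is a standard lower-bound method (Valiant, 2011; Wu and Yang, 2016). Here we need to match the mixed moments of a growing number $F$ of laws, with a perturbation whose size does not grow with $F$.

**Lemma B.8 (Hiding a partition).** *For each integer $p\ge2$ there is $C_p\ge1$ with the following property. For $F\ge1$, $L\ge C_p$ and $y\in\{0,1\}^F$, there is a positive measure $\sigma_y$ on $[0,pLF]^F$, of mass at most $1/2$, such that:*

1. *$\sum_vw_v\le p^2LF$ on its support, and $\int w_v\,d\sigma_y\le C_p/L$ for every $v$.*
2. *All mixed moments of degree at most $p$ of the probability measure*
$$\rho_y=\tfrac14\delta_{\mathbf 1\{y=0\}}+\tfrac14\delta_{\mathbf 1\{y=1\}}+\sigma_y+\big(\tfrac12-\|\sigma_y\|\big)\delta_0$$
*are independent of $y$.*

*Proof.* Inverting a Vandermonde matrix gives signed measures $\tau_j$ on $\{0,LF,\dots,pLF\}$ such that
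$$\int w^i\,d\tau_j=\mathbf 1\{i=j\}\quad(0\le i,j\le p),\qquad\|\tau_j\|\lesssim(LF)^{-j},\qquad\tau_0=\delta_0.$$
For a multi-index $\alpha$ with $|\alpha|\le p$, put $\tau_\alpha=\bigotimes_v\tau_{\alpha_v}$. Its only nonzero moment of degree at most $p$ is the $\alpha$th, which equals one. Its total variation is $\lesssim(LF)^{-|\alpha|}$.

Let $m_\alpha(y)\in[0,1/4]$ be the $\alpha$th moment of the first two terms of $\rho_y$, for $|\alpha|\ge1$. It equals $1/4$ whenever $|\alpha|=1$. Define
$$\sigma_y=\sum_{2\le|\alpha|\le p}\big(|\tau_\alpha|-m_\alpha(y)\tau_\alpha\big).$$
This measure is positive, and its second terms cancel the dependence on $y$. This proves assertion 2.

At most $F^j$ multi-indices have degree $j$, and at most $F^{j-1}$ of them involve a given $v$. Therefore
$$\|\sigma_y\|\lesssim\sum_{j=2}^pL^{-j},\qquad\int w_v\,d\sigma_y\lesssim\sum_{j=2}^pF^{j-1}(LF)^{1-j}\lesssim L^{-1}.$$
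Each support point has at most $p$ nonzero coordinates, which gives the remaining bound. ∎

*Proof of Theorem 2.1(ii).* Lemma B.7, with $h=\varepsilon^{1-\theta}$ and $\theta$ small, handles failure of the first, second or fourth condition. If $d_x\le4$, the third follows from the first two. We may therefore assume that
$$a\ge k,\qquad b\ge4,\qquad2\kappa:=k+d_x-a-b>0.$$
Write $N=N_{\rm in}$. Fix $p\ge2$ with $\kappa(p+1)>d_x$, and set
$$\theta=\frac{\kappa}{2(2+k+d_x)},\qquad h=\varepsilon^{1-\theta},\qquad m=\lfloor h^{-d_x}\rfloor,$$
$$K=\lfloor h^{-k}/2\rfloor,\qquad F=\lceil2n/K\rceil,\qquad L=10C_p\varepsilon^{-2\theta}.$$
These choices give
$$NLF/m\lesssim\varepsilon^{3\kappa/2}.\tag{7}$$

*The instance.* Let $\mathsf X$ consist of $m$ points at mutual distance $h$. Independently for each $t\le K$, choose uniform labels $y_t\in\{0,1\}^F$. Then draw vectors $w_{t,x}\sim\rho_{y_t}$ independently for $x\in\mathsf X$. Let $A_{t,0}$ and $A_{t,1}$ be the sets of points whose vector came from the first and second terms of $\rho_{y_t}$. Let $\mu_{t,v}$ be the law proportional to $x\mapsto w_{t,x,v}$.

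By Chernoff's inequality, the following hold simultaneously with probability $1-o(1)$:

- Each set $A_{t,j}$ has at least $m/5$ points.
- Any two of these sets share at most $m/10$ points.
- For every $(t,v)$, the points drawn from $\sigma_{y_t}$ have total weight at most $2C_pm/L$.

The last event fails with probability at most $KF\exp(-cm/(L^2F))$. By (7), $m/(L^2F)$ is at least a positive power of $1/\varepsilon$.

On this good event, $\mu_{t,v}$ is within total variation $\varepsilon^{2\theta}$ of the uniform law on $A_{t,y_{t,v}}$. It is therefore within $W_2$ distance $\varepsilon$ of that law. The family has diameter at most $h$ and is covered by $2K\le h^{-k}$ balls of radius $\varepsilon$, so (A1) holds.

Laws with different labels have total variation distance at least $1/4$, and hence $W_2$ distance at least $h/2$. Map the two labels to point masses at distance $h/2$, so that (A2) holds. Let $\Pi$ choose $(t,v)$ uniformly.

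*Indistinguishability.* Reveal the index $(t,v)$ of every ensemble, and every label except that of the query index. With probability at least $1/2$, that index is absent from the training set. With probability $1-o(1)$, no index occurs more than $\log(1/\varepsilon)$ times. Condition on indices with both properties.

Replace each input ensemble by independent Poisson counts with means $10Nw_{t,x,v}/m$. On the good event, each total has mean at least $2N$. With probability $1-o(1)$, all totals are at least $N$, and the original ensembles can be simulated by subsampling.

We bound the information in this Poisson experiment without conditioning on the good event. Only the query's group $t$ depends on the hidden label. In that group, the count vectors at the $m$ points are i.i.d. Poisson mixtures. Their rate vectors $\Lambda$ are linear in $w_{t,x}$. By (7) and Lemma B.8, their total rates satisfy $|\Lambda|_1\le\varepsilon^\kappa$ for small $\varepsilon$.

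Expand each probability $\mathbb E[e^{-|\Lambda|_1}\Lambda^\gamma/\gamma!]$ as a power series. The terms of degree at most $p$ do not depend on the hidden label. Summed over $\gamma$, the other terms have absolute value at most $\sum_{j>p}(2\varepsilon^\kappa)^j/j!$. The two experiments are therefore at total variation distance
$$O\big(m\,\varepsilon^{\kappa(p+1)}\big)=o(1).$$

Every learner thus misidentifies the label with probability at least $1/4-o(1)$. The bad event has probability $o(1)$, so some admissible instance has risk $\gtrsim h$. Reducing $\theta$ absorbs the constant. ∎

### B.7 The lower bound in Theorem 2.2

Let $h$ be the minimum of $\varepsilon_*$ and a small constant, and write $N=N_{\rm in}$. By Lemma B.7, it remains to treat the case
$$nN^2\le h^{-k-D_x},\qquad n>h^{-k},\qquad N>h^{-2}.$$
These inequalities force $d_x>4$.

Take the $K$ separated densities $f_t$ from Lemma B.7, with a small constant. Add the densities $f_t+g_{\eta\omega(t)}$, where the $\omega(t)$ are independent and uniform. Here $q=\lfloor h^{-1/(1+\beta_x)}\rfloor$ and $\eta=cqh$, with a still smaller constant $c$.

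By (2) and (6), these $2K$ laws lie in $\mathcal D_x$, have mutual distances $\asymp h$, and satisfy (A1). Make $\Pi$ uniform. Send perturbed and unperturbed laws to two outputs whose distance is a small multiple of $h$.

Reveal $t$ for every ensemble, and reveal which training ensembles are perturbed. The only training samples that carry information about the query are those from $f_t+g_{\eta\omega(t)}$ with the query's $t$. Their number $T$ has mean $nN/(2K)$. What remains is a two-law problem of the kind studied by Gerber and Polyanskiy (2022), and we give a direct bound for it.

Let $\mu=f_t\lambda$. Let $P_j$ be the law of $j$ perturbed samples, averaged over $\omega$, and put $\Phi(j)=\mathrm{KL}(P_j\,\|\,\mu^{\otimes j})$. For independent $\omega,\omega'$,
$$\Phi(j)\le\log\mathbb E\Big(1+\int\frac{g_{\eta\omega}\,g_{\eta\omega'}}{f_t}\,d\lambda\Big)^j\lesssim\frac{j^2\eta^4}m\asymp j^2h^{D_x}.$$
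The first inequality compares relative entropy with $\chi^2$. For the second, the integral is a sum of $m$ independent signs with coefficients $O(\eta^2/m)$.

The increment $\Phi(j+1)-\Phi(j)$ is the expected relative entropy, with respect to $\mu$, of the next sample given the previous $j$. By exchangeability and convexity, these increments are nonnegative and nondecreasing. Hence
$$\mathrm{KL}\big(P_{T+N}\,\|\,P_T\otimes\mu^{\otimes N}\big)=\Phi(T+N)-\Phi(T)\le\frac N{T+N}\,\Phi(2T+2N)\lesssim N(T+N)h^{D_x}.$$
The expectation of the right-hand side is $\lesssim nN^2h^{k+D_x}\le1$. Thus the learner cannot reliably decide whether the query is perturbed, and $\mathfrak R_0\gtrsim h$. ∎

### B.8 Proof of Theorem 3.1

Write $N=N_{\rm in}$. Take $q=\lceil N^{2/d_x}\rceil$, so that $m\ge N^2$, and put $\eta=c/\log^2(2n)$. Give equal probability to the input densities $1$ and $1+g_{\eta\omega}$, called types $0$ and $1$. Their distance is $\asymp\eta/q$. Choose two outputs whose distance is a small multiple of $\eta/q$.

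Condition on a query of type $0$ and on its ensemble, which is independent of the uniform sign vector $\omega$. Attach an independent uniform tie-breaker to each training ensemble. Let $\mathbb P_0$ and $\mathbb P_\omega$ be the resulting laws for the two types. Choose nested initial segments $S_j$ of the ranking order with
$$\mathbb P_0(S_j)=\min(1,2^j/n),$$
taking the whole space once $2^j\ge n$.

*The two types populate these sets equally.* For $i\le2N$ sample points, put $\mathcal W=\mathbb E_\omega\prod_{u\le i}(1+g_{\eta\omega}(x_u))$. Let $Y$ count the points that fall in a bump subcube already occupied by an earlier point.

The expectation factors over subcubes, and a singly occupied subcube contributes $1$. Thus $|\log\mathcal W|\le C\eta Y$. Under $\lambda^{\otimes i}$, we have $\mathbb Ee^Y\le(1+CN/m)^{2N}\le C$. For any event $S$ of probability at least $n^{-2}$, Jensen's inequality therefore gives
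$$\mathbb E\big[|\mathcal W-1|\,\big|\,S\big]\le(Cn^2)^{C\eta}-1\lesssim\eta\log(2n).$$

Apply this to $S_j$ and to $S_j\times S_j$. The first two moments in $\omega$ of $\mathbb P_\omega(S_j)/\mathbb P_0(S_j)$ are then $1+O(\eta\log(2n))$. For small $c$, Chebyshev's inequality and a union bound show that all these ratios are at least $1/2$ with probability at least $1/2$. Fix such an $\omega$.

*Every neighborhood contains the wrong type.* With probability at least $2^{-128}$, no training ensemble of type $0$ lies in $S_7$. Conditioning on this event preserves independence. It does not decrease probabilities for type $1$, and it at most doubles those for type $0$.

For $j\ge7$ with $2^j<n$, the conditional mean count of type $1$ in $S_j$ is therefore at least $2^j/4$. For all $j\ge7$, that of type $0$ is at most $2^j$. By Chebyshev's inequality, these counts are respectively at least $2^j/8$ and at most $2^{j+1}$, simultaneously, with probability at least $1-\sum_{j\ge7}17\cdot2^{-j}>1/2$.

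On this event, type $1$ makes up at least $1/33$ of every nonempty initial segment of the training ranking. A nonincreasing weight vector is a mixture of uniform weights on such segments. The rule therefore puts weight at least $1/33$ on the wrong output, and (2) shows that its error is $\gtrsim\eta/q$.

This happens with probability bounded below by an absolute constant. Averaging over the query and then fixing $\omega$ proves the theorem. ∎
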